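# Sharp Fairness Guarantees for Polynomial Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Celis and Keswani train a linear classifier against a logistic adversary that reads the first $d$ powers of the classifier's score, and they take $d=2$. We ask how fair a classifier must be once it has fooled this adversary. For log-concave features we determine the worst case asymptotically, including the constant. If one group is selected at rate $\delta$, the largest possible gap between the two selection rates is
$$\Big(\frac{\pi^2\mathcal B}{2}+o(1)\Big)\frac{\delta(1-\delta)}{\log^2\big(d\,\delta(1-\delta)\big)},$$
uniformly as $d\,\delta(1-\delta)\to\infty$. Here $\mathcal B$ is the Bernstein constant of the function $x|x|$. Guaranteeing statistical rate $1-\varepsilon$ therefore takes degree $\exp(\Theta(\varepsilon^{-1/2}))$ at a fixed selection rate. The result also gives the sharp Kolmogorov distance between log-concave laws with $d$ common moments, improving the classical order $1/\log d$ to $1/\log^2 d$. If the adversary reads powers of the sigmoid output instead, degree $O(\varepsilon^{-1/2})$ suffices.

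## 1 Introduction

Adversarial debiasing treats the failure of an adversary as evidence of fairness. The classifier is adjusted until a second model cannot recover the sensitive attribute from its output [17, 22]. How strong that evidence is depends on the second model.

Celis and Keswani [5] use logistic regression on $1,S,\dots,S^d$, where $S$ is the linear score. Their analysis concerns the convergence of the losses, and leaves open what a defeated adversary says about the decisions. For $d=2$ it can say very little. Let the score be distributed as $E-1$ in one group and $1-E$ in the other, with $E$ standard exponential. The means and variances agree, so the adversary learns nothing. Yet the threshold $1$ selects $13.5\%$ of the first group and nobody from the second. We determine how quickly raising $d$ repairs this.

### 1.1 Our Contributions

We assume that the features are log-concave within each group. This covers Gaussian features, exponential features and uniform distributions on convex sets, and it is inherited by every linear score.

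We prove an upper bound on the parity gap (Theorem 4.4) and construct classifiers that attain it asymptotically (Theorem 4.5). Both are uniform in the selection rate. This matters because the statistical rate is a ratio: as the selection rate $\delta$ shrinks, the required degree grows like $1/\delta$ (Corollary 4.6).

We then treat adversaries that are only approximately fooled, and show that applying the sigmoid before the polynomial expansion reduces the required degree exponentially (Section 5).

### 1.2 Notation

We write $\sigma(x)=(1+e^{-x})^{-1}$, $\operatorname{logit}=\sigma^{-1}$, $\hat F(\xi)=\int Fe^{-i\xi x}dx$ and $\mathcal LF(s)=\int Fe^{sx}dx$. For complex $s$ we put $\xi=\operatorname{Im}s$. Derivatives are distributional. The positive constants $c,C$ may change from line to line and may depend on parameters declared fixed. Define
$$\mathcal B=\inf_g\ \sup_{x\in\mathbb R}\big|\,x|x|-g(x)\big|,\qquad \beta=\frac{\mathcal B}{4},\qquad C_*=2\pi^2\beta,$$
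where $g$ ranges over entire functions of exponential type at most $1$. We show below that $1.78<C_*\le\pi$.

### 1.3 Fairness Metrics

Let $z\in\{0,1\}$ be the sensitive attribute. A classifier $f$ has *selection rates* $r_j=\mathbb P[f=1\mid z=j]$. Its *parity gap* is $|r_0-r_1|$, and its *statistical rate* is $\min(r_0/r_1,r_1/r_0)$.

## 2 Related Work

Madras et al. [17] bound the parity gap by the performance of an adversary rich enough to represent the classifier's decision. A polynomial adversary cannot do so. Logistic adversaries are known to fail exactly when the group means of their inputs agree [2]; see also [20]. This turns our question into a moment problem.

The classical tool for that problem is the Chebyshev–Markov–Stieltjes inequality [1], which bounds the Kolmogorov distance by a Christoffel function. For the Laplace weight this function has order $1/\log d$ at the origin [16]. Klivans and Meka [14] use moment matching to construct sandwiching polynomials under log-concave laws. These arguments constrain only one of the two laws. They cannot beat $1/\log d$, because a Gauss quadrature of the Laplace law has an atom of that size. We use the shape of both laws, and our lower bound must keep both log-concave.

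Bizeul and Klartag [4] prove sharp logarithmic approximation bounds for the Laplace measure, using a conformal map between a strip and a disc. Koehler and Wu [15] give a complex-analytic treatment under Carleman's condition. The same mechanism produces our logarithm.

Eskenazis, Nayar and Tkocz [7] describe the moment sequences of symmetric log-concave functions. Qualitative continuity results for the log-concave class appear in [6, 19]. The preprint [21] derives distance bounds from moments under curvature assumptions, which we do not make. That log-concavity acts like two derivatives is familiar from density estimation [13], and Lemma 4.2 is a duality of Bohr–Favard type [3]. We know of no earlier sharp rate for two log-concave laws with common moments.

## 3 Model

### 3.1 Classifier

The score is $S=w^\top X$ and the decision is $f=\mathbb 1[S>\theta]$. The vector $X$ may include the constant or the independent uniform coordinate of [5]. By Prékopa's theorem [18], $S$ is log-concave within each group. We work with population quantities and nondegenerate scores. We write $p,q$ for the score densities in groups $0,1$, and translate so that $\theta=0$.

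### 3.2 Fairness Adversary

Given an input $V$, the adversary predicts $z$ by $\sigma(T(V))$, where $T$ is a polynomial of degree at most $d$. Its *advantage* $\mathrm{Adv}_d(V)$ is the log-loss of the best constant prediction minus the infimum of its own log-loss. It is *fooled* if the advantage is zero. In [5], $V=S$. Let $\alpha_j=\mathbb P[z=j]\in(0,1)$, and let $\mathbb E_j$ denote expectation in group $j$.

**Lemma 3.1 (Fooling is moment matching; cf. [2]).** *The adversary is fooled if and only if $\mathbb E_0V^l=\mathbb E_1V^l$ for $l\le d$. Moreover, if $\deg T\le d$, then*
$$2(\alpha_0\alpha_1)^2\big(\mathbb E_0T(V)-\mathbb E_1T(V)\big)^2\le \mathrm{Adv}_d(V)\,\mathbb E\,T(V)^2 .$$

*Proof.* The loss of $\operatorname{logit}\alpha_1+tT$ is convex in $t$. Its derivative at $0$ is $\alpha_0\alpha_1(\mathbb E_0T-\mathbb E_1T)$, and its second derivative is at most $\mathbb ET^2/4$. Both claims follow. ∎

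The regularizer of [5] is a multiple of the squared difference of the group means, so it also vanishes when the adversary is fooled.

**Definition 3.2 (Worst-case gap).** $\Delta(d,\delta)$ is the supremum of $|r_0-r_1|$ over log-concave densities $p,q$ with equal moments up to order $d$ and with $r_0=\delta$. Throughout,
$$v=\delta(1-\delta),\qquad D=dv,\qquad L=\log D .$$

## 4 Theoretical Results

Equal moments remove the frequencies of $p-q$ below a cutoff of order $L$. Log-concavity controls the total mass of $(p-q)''$ near the threshold. We first make these two statements precise.

### 4.1 Analytic Tools

We use the following published facts about log-concave densities.

- **(F1)** A density with mean $\mu$ and variance $\varsigma^2$ is at most $C\varsigma^{-1}e^{-c|x-\mu|/\varsigma}$, with absolute constants [13, Theorem 2].
- **(F2)** Each side of the mean has mass at least $1/e$ [8].
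- **(F3)** Weak convergence to a density implies almost everywhere convergence of the densities [6, Proposition 2].
- **(F4)** The distribution and survival functions are log-concave [18].

If $r=\int_0^\infty p\in(0,1)$, put $\lambda_p=p(0)/(r(1-r))$. By (F4), the hazard rate increases and the reversed hazard rate decreases. Hence $\|p\|_\infty\le\lambda_p$.

**Lemma 4.1 (Local shape).** *The function $P(x)=p(x/\lambda_p)/p(0)$ satisfies $P\le e^{|x|}$, and $P\ge1/e$ on $[-\frac12,\frac12]$. If $r\le0.9$, then $P(x)\le Ce^{-b_0x}$ for $x\ge0$, with absolute constants $C,b_0>0$.*

*Proof.* The integrals of $P$ over the right and left half-lines are $1/(1-r)$ and $1/r$. Both are at least $1$, so a tangent to $\log P$ at $0$ has slope in $[-1,1]$.

If $P(\frac12)<1/e$, then $P(x)\le e^{-2x}$ for $x\ge\frac12$. This gives $\int_0^\infty P\le\sqrt e-1+\frac1{2e}<1$, a contradiction. The point $-\frac12$ is symmetric.

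If $r\le0.9$, then $\int_0^\infty P\le10$. So $P(20)\le\frac12$, and $P(x)\le2^{-x/20}$ for $x\ge20$. ∎

Let $\mathcal V$ be the space of real Schwartz functions with Fourier transform supported in a compact subset of $(-1,1)$. Let $\mathrm{Dir}_0$ be the unit mass at $0$.

**Lemma 4.2 (Extremal kernels).** *For every $\varepsilon>0$ there are:*

*(a) a continuous, rapidly decreasing $\Gamma$ with $\|\Gamma\|_\infty\le\beta+\varepsilon$ and $\Gamma'''=\mathrm{Dir}_0-k$, where $k\in\mathcal V$;*

*(b) a real even $Y$ with $\hat Y\in C_c^\infty(\{|\xi|>1\})$, $\|Y'''\|_1=1$ and $Y(0)\ge\beta-\varepsilon$.*

*Proof.* Since $x_+^2/2=(x^2+x|x|)/4$, the number $\beta$ is the uniform distance from $x_+^2/2$ to the entire functions of type at most $1$.

Take $k_0\in\mathcal V$ with $\hat k_0=1$ near $0$, and put $\hat\Gamma_0=(1-\hat k_0)/(i\xi)^3$. Then $\Gamma_0$ is continuous and rapidly decreasing. Define
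$$\beta'=\operatorname{dist}_\infty(\Gamma_0,\mathcal V),\qquad \beta''=\sup\frac{|Y(0)|}{\|Y'''\|_1},$$
where the supremum is over nonzero real $Y$ with $\hat Y\in C_c^\infty(\{|\xi|>1\})$. We show that $\beta''\le\beta\le\beta'\le\beta''$.

For such $Y$, and any $g$ of type at most $1$ with $x_+^2/2-g$ bounded on $\mathbb R$, the Paley–Wiener–Schwartz theorem gives $\int Y'''g=0$. Hence $Y(0)=-\int Y'''(x_+^2/2-g)$, and $\beta''\le\beta$.

For $\Gamma\in\Gamma_0+\mathcal V$, the third derivative of $x_+^2/2-\Gamma$ lies in $\mathcal V$. So this function is entire of type at most $1$, and $\beta\le\beta'$.

By Hahn–Banach there is a signed measure $\mu$ with $\|\mu\|\le1$, $\hat\mu=0$ on $(-1,1)$ and $\int\Gamma_0\,d\mu=\beta'$. Dilate it slightly so that $\hat\mu$ vanishes on a larger interval. Choose $\varphi\in\mathcal V$ with $0\le\varphi\le\varphi(0)=1$. Multiply $\mu$ by $\varphi(x/T)$, and convolve with $T\varphi(Tx)/\int\varphi$. For large $T$ the result is $Y'''$ for an admissible $Y$. It has $\|Y'''\|_1\le1$, and $-Y(0)=\int\Gamma_0Y'''$ is as close to $\beta'$ as we wish. Thus $\beta'\le\beta''$.

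Finally, passing to the even part of $Y$ preserves $Y(0)$ and does not increase $\|Y'''\|_1$. ∎

**Remark (Size of the constant).** Fourier inversion gives $\beta''\le1/(2\pi)$, so $C_*\le\pi$. Conversely, let $y=F(x)\sin(3x/2)$, where $F$ is the Fejér density with $\hat F=(1-2|\xi|)_+$. Then $\|y\|_1=2/\pi$, and $|\int\Gamma y|=13/(72\pi)$ for every $\Gamma\in\Gamma_0+\mathcal V$. Hence $C_*\ge13\pi^2/72>1.78$.

Put $k_\omega(x)=\omega k(\omega x)$. Rescaling part (a) shows that, for compactly supported $G$ whose third derivative is a finite measure,
$$G(0)=(k_\omega*G)(0)+\omega^{-2}\int\Gamma(-\omega x)\,G'''(dx).\tag{1}$$

For $a,b>0$ put $K=a+b$, $\psi=\pi a/K$ and $\gamma=(b-a)/2$. On the strip $\Sigma=\{-a\le\operatorname{Re}s\le b\}$ define
$$\zeta(s)=\frac{\sin(\pi s/2K)}{\sin(\pi s/2K+\psi)}=\cos\psi-\sin\psi\,\cot\Big(\frac{\pi s}{2K}+\psi\Big).$$
This function is analytic, with $|\zeta|\le1$ on $\Sigma$ and $|\zeta|=1$ on the boundary. Its only zero is a simple zero at $0$, and it tends to $e^{\pm i\psi}$ as $\xi\to\pm\infty$.

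By Phragmén–Lindelöf, a bounded analytic $F$ on $\Sigma$ with a zero of order at least $m$ at $0$ satisfies $|F|\le|\zeta|^m\sup|F|$. On the midline $s=\gamma+i\xi$ we have
$$|\zeta|^2=\frac{\cosh(\pi\xi/K)-\sin\psi}{\cosh(\pi\xi/K)+\sin\psi},\qquad |\zeta|\le\exp\big(-e^{-\pi|\xi|/K}\sin\psi\big),\qquad|\zeta|\le\frac{4|s|}K.\tag{2}$$

**Lemma 4.3 (Missing frequencies).** *Fix $\vartheta\in(0,1)$. Consider a sequence of pairs of log-concave functions $P,Q\le A\min(e^{ax/\vartheta},e^{-bx/\vartheta})$ with equal moments of orders $0,\dots,d$, where $d,A,a,b$ vary along the sequence. Put $h=P-Q$, $H(x)=\int_x^\infty h$ and $\mathcal D=d\sin\psi$. Suppose that*
$$\mathcal D\to\infty,\qquad c\le K\le C,\qquad A\le\mathcal D^2,\qquad 1\le\Lambda\le C\sqrt{\log\mathcal D}.$$
*Then, for $F=h$ and for $F=H$,*
$$\sup_{|\xi|\le\vartheta K\log\mathcal D/\pi}\Big|\int F(x)\,e^{(\gamma+i\xi)x-\Lambda x^2}dx\Big|=o(1/\mathcal D).$$

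*Proof.* Each nonempty level set $\{P>y\}$ is an interval. At its endpoints, $|e^{sx}|\le(A/y)^\vartheta$ for $s\in\Sigma$. Integrating over the levels gives $|s\,\mathcal LP(s)|\le2A/(1-\vartheta)$, and likewise for $Q$.

The function $s\,\mathcal Lh=s^2\mathcal LH$ vanishes to order at least $d+2$ at $0$. By (2),
$$|\mathcal LF(\gamma+i\xi)|\le CA\exp\big(-\mathcal De^{-\pi|\xi|/K}\big).$$
The integral in the statement equals $\mathbb E\,\mathcal LF(\gamma+i\xi+iN)$, where $N\sim\mathcal N(0,2\Lambda)$. Split according to whether $|N|\le(1-\vartheta)K\log\mathcal D/(2\pi)$. This bounds the integral by
$$CA\big[\exp(-\mathcal D^{(1-\vartheta)/2})+\exp(-c\log^{3/2}\mathcal D)\big]=o(1/\mathcal D).\qquad∎$$

### 4.2 Analysis of the Guarantee

**Theorem 4.4 (Parity from fooling).** *Uniformly as $D\to\infty$, we have $\Delta(d,\delta)\le(C_*+o(1))\,v/L^2$.*

A kink of $\log p$ at the threshold allows a larger gap. It also forces faster tails, which raise the frequency cutoff. The proof balances these two effects.

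*Proof.* It suffices to show that $\limsup L^2|r_0-r_1|/v\le C_*$ along any sequence of instances with $D\to\infty$. We pass to subsequences freely.

**Step 1: Normalization.** Let $\ell=|\operatorname{logit}r_0-\operatorname{logit}r_1|$. We may assume $\ell\le2$. Indeed, at the common mean, (F2) gives $\ell\le2\log(e-1)<2$. If $\ell>2$ along a subsequence, slide the threshold towards the mean until $\ell=2$. The new value of $v$ is at least $0.9$ times the old one, so $D\to\infty$ still holds. This contradicts the result for $\ell\le2$.

When $\ell\le2$, the quantities $\ell$ and $|r_0-r_1|/v$ are comparable, and their ratio tends to $1$ if either tends to $0$. Exchanging the groups changes $L$ by $O(1)$. So the claim is symmetric in the two groups.

After reflecting, exchanging and rescaling, we may therefore assume
$$r_0,r_1\le0.9,\qquad 1=\lambda_p\le\lambda_q .$$
Put $P=p/v$, $Q=q/v$ and $H(x)=\int_x^\infty(P-Q)$. Then $P(0)=1$, and $H(0)=(r_0-r_1)/v$ is bounded.

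**Step 2: A common limit.** Let $\mu,\varsigma^2$ be the common mean and variance. Since $\|p\|_\infty\le1$, we have $\varsigma\ge c$. By (F1),
$$P,Q\le Re^{-a_0|x-\mu|},\qquad R=\frac C{v\varsigma},\qquad a_0=\frac c\varsigma .$$
From $P(0)=1$ we get $e^{a_0|\mu|}\le R$. Hence $P,Q\le R^2e^{-a_0|x|}$.

Lemma 4.1, together with $\lambda_q\ge1$ and $Q(0)\le R$, gives $P,Q\le CRe^{-b_0x}$ for $x\ge0$. So Lemma 4.3 applies with
$$\vartheta=\tfrac12,\qquad a=a_0/2,\qquad b=b_0/2,\qquad A=CR^2,\qquad\Lambda=1.$$
Its hypotheses hold because $a_0\le C$ and
$$\mathcal D\ge c\,d\,a_0\ge cDR.\tag{3}$$

By Lemma 4.1 and Helly's theorem, we may assume that $P$ converges pointwise to a log-concave function $P_\infty=e^{-U}$. We may also assume that $\gamma\to\gamma_\infty$ and $\delta\to\delta_\infty$.

Then $Pe^{\gamma x-x^2}\to P_\infty e^{\gamma_\infty x-x^2}$ in $L^1$. By Lemma 4.3 and Lévy's continuity theorem, $Qe^{\gamma x-x^2}$ converges weakly to the same limit. Normalizing and applying (F3) shows that $Q\to P_\infty$ almost everywhere.

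The concave functions $\log P$ and $\log Q$ thus converge to $-U$ locally uniformly on $(-\frac12,\frac12)$. Their tangents at $0$ give $P,Q,|H|\le Ce^{C|x|}$.

Now use $P''=P\big((\log P)''+((\log P)')^2\big)$ and the same identity for $Q$. On $[-\frac14,\frac14]$, the functions $H,H',H''$ and the total mass of $H'''$ are uniformly bounded. With $J=U'(0+)-U'(0-)$, we also get
$$\lim_{\rho\downarrow0}\ \limsup\ |H'''|([-\rho,\rho])\le2J.\tag{4}$$

**Step 3: The widest strip.** Define
$$b_\infty=\lim_{x\to\infty}\frac{U(x)}x,\qquad a_\infty=\lim_{x\to-\infty}\frac{U(x)}{|x|},\qquad K_\infty=b_\infty+\max(a_\infty,0),$$
allowing infinite values. Convexity gives $J\le K_\infty$. By Fatou's lemma,
$$\frac1{b_\infty}\le\int_0^\infty P_\infty\le\frac1{1-\delta_\infty}.$$
Similarly $a_\infty\ge\delta_\infty$ when $\delta_\infty>0$. Therefore
$$K_\infty\ge\max(J,1).\tag{5}$$

Fix $0<b'<b_\infty$. Choose a point $x_0>0$ at which $P$ and $Q$ converge and $P_\infty(x_0)<e^{-b'x_0}$. Log-concavity then gives $P,Q\le Ce^{-b'x}$ on $x\ge0$, eventually along the sequence.

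If $a_\infty>0$, the same argument works on the left for any fixed $0<a'<a_\infty$, and we take $A=C$. Otherwise we take $a'=a_0$ and $A=CR^2$, and use (3). In both cases Lemma 4.3 applies with $a=\vartheta a'$ and $b=\vartheta b'$, and $\mathcal D\ge cD$.

Given a fixed $0<K_1<K_\infty$, choose $\vartheta,a',b'$ so that $\vartheta^2(a'+b')$ stays above a constant larger than $K_1$. The conclusion of Lemma 4.3 then holds for
$$|\xi|\le\omega:=K_1L/\pi,\qquad\Lambda:=\sqrt L .$$

**Step 4: Inversion.** Let $0\le\chi\le1$ be a fixed smooth function, supported in $[-\frac14,\frac14]$ and equal to $1$ near $0$. Fix $\varepsilon>0$, and apply (1) to $G=\chi\,e^{\gamma x-\Lambda x^2}H$.

Removing $\chi$ changes $\hat G$ by $O(e^{-c\sqrt L})$. By Step 3,
$$|(k_\omega*G)(0)|\le C\omega\big(D^{-1}+e^{-c\sqrt L}\big)=o(L^{-2}).$$

In $G'''$, the terms not containing $H'''$ are $O(\Lambda^{3/2})=O(L^{3/4})$ in sup norm. Since $\|\Gamma(\omega\,\cdot)\|_1=O(1/L)$, they contribute $o(1)$ to the integral in (1). Also, $\Gamma(\omega x)\to0$ uniformly outside any neighbourhood of $0$. By (4), the remaining term contributes at most $2J(\beta+\varepsilon)+o(1)$.

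Let $\varepsilon\to0$ and $K_1\to K_\infty$. Then (5) gives
$$\limsup L^2|H(0)|\le\frac{2\pi^2\beta J}{K_\infty^2}\le C_*.\qquad∎$$

### 4.3 Analysis of the Worst Case

**Theorem 4.5 (Unfair classifiers that fool the adversary).** *Uniformly as $D\to\infty$, we have $\Delta(d,\delta)\ge(C_*-o(1))\,v/L^2$.*

Both inequalities $J\le K_\infty$ and $K_\infty\ge1$ are tight for an asymmetric Laplace density with its kink at the threshold. We smooth this kink and use its curvature to hide an oscillation. The construction needs only one feature, and every affine function of that feature fools the adversary.

*Proof.* By reflection, assume $\delta\le\frac12$. Fix $0<\varepsilon<\min(\beta,0.1)$, and take $Y$ from Lemma 4.2(b). Put
$$K=1+3\varepsilon,\qquad m=d+1,\qquad\omega=(1+\varepsilon)KL/\pi,\qquad\kappa(x)=(1+|x|)^{-3}.$$

**Step 1: A multiplier that cancels moments.** Let $n$ be an integer nearest to $m\delta/2$. Set $a=2nK/m$ and $b=K-a$. Since $|a-K\delta|\le K/m=o(\delta)$, for large $D$ we have
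$$a\ge e^{2\varepsilon}\delta,\qquad b\ge e^{2\varepsilon}(1-\delta),\qquad m\sin\psi\le CD,\qquad e^{\pm im\psi}=1.\tag{6}$$

Let $E=\zeta^m-1$ and $y=De^{-\pi|\xi|/K}$. For $s\in\Sigma\setminus\{0\}$ and $0\le j\le3$, we claim that
$$|E^{(j)}(s)|\le CD^3|s|^{-2j}\quad(|\xi|\le1),\qquad |E^{(j)}(s)|\le C(y+y^3)\quad(|\xi|\ge1).\tag{7}$$

For $|\xi|\le1$, the pole $-2a$ of $\zeta$ is at distance at least $|s|$ from $s$. The other poles are at distance at least $b\ge\frac12$. Hence $|\zeta^{(j)}|\le C|s|^{-j-1}\sin\psi$ for $1\le j\le3$.

For $\pm\xi\ge1$, the cotangent formula bounds $\zeta-e^{\pm i\psi}$ and its first three derivatives by $Ce^{-\pi|\xi|/K}\sin\psi$. Now (7) follows from (6), the chain rule and $|\zeta|\le1$.

**Step 2: The perturbation.** Let $W$ be the Schwartz function with $W^{(6)}=Y$, and put
$$H_0(x)=\omega^{-8}\frac{d^6}{dx^6}\big[e^{-x^2}W(\omega x)\big].$$
Then $\mathcal LH_0=\omega^{-8}s^6N(s)$, where
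$$N(s)=\frac1{2\sqrt\pi}\int\hat W(\tau)\,e^{(s+i\omega\tau)^2/4}\,d\tau .$$
The support of $\hat W$ is a compact subset of $\{|\tau|>1\}$. So on $\Sigma$, the function $N$ and its first three derivatives are at most $C\exp\big(-\operatorname{dist}(|\xi|,[\omega,C\omega])^2/5\big)$.

Let $\mathcal R=E\cdot\mathcal LH_0$. On every vertical line in $\Sigma$, for $0\le j,l\le3$,
$$\int\big|\partial_s^j(s^l\mathcal R)\big|\,d\xi\le CD^{-\varepsilon/3}.\tag{8}$$
To see this, split the integral at $|\xi|=(1+\varepsilon/2)KL/\pi$.

- Below this point, the factor $s^6$ absorbs the negative powers in (7). The integral is at most $CD^3L^Ce^{-cL^2}$.
- Above it, $y\le D^{-\varepsilon/2}$. The integral is at most $CL^CD^{-\varepsilon/2}$.

Define $H_1(x)=\frac1{2\pi}\int e^{-sx}\mathcal R(s)\,d\xi$. This function is real and does not depend on the vertical line used. Integrate by parts three times on each boundary line and apply (8):
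$$|H_1^{(l)}(x)|\le CD^{-\varepsilon/3}\kappa(x)\min(e^{ax},e^{-bx})\qquad(0\le l\le3).\tag{9}$$

Put $H=H_0+H_1$ and $h=-H'$. Since $\mathcal LH=\zeta^m\mathcal LH_0$, **the moments of $h$ of orders $0,\dots,d$ all vanish**.

Leibniz's rule and the bound $e^{|x|-x^2}\le1+C|x|$ give
$$e^{|x|}|H_0^{(l)}|\le C\omega^{l-2}\kappa(\omega x)\quad(l\le2),\qquad e^{|x|}|H_0'''|\le\omega|Y'''(\omega x)|+C\kappa(\omega x).\tag{10}$$
Moreover, $H(0)=(Y(0)+o(1))\,\omega^{-2}$.

**Step 3: Log-concavity.** Consider the even probability density
$$\nu(x)=(1-2\varepsilon)\,\omega|Y'''(\omega x)|+\varepsilon\omega\,\kappa(\omega x)+\varepsilon\kappa(x).$$
For $t$ with $|\operatorname{logit}t-\operatorname{logit}\delta|\le2\varepsilon$, put $\rho_t(x)=x_+-tx$ and $U=\rho_t*\nu$. Then $U''=\nu$ and $|U'|\le1$. For large $D$,
$$0\le U-\rho_t\le\tfrac12\int|x|\,\nu\le\varepsilon.\tag{11}$$
By (6), $t\le a$ and $1-t\le b$. Hence $e^{\rho_t}\min(e^{ax},e^{-bx})\le1$. Also $\rho_t\le|x|$.

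Let $\phi=(1-4\varepsilon)he^U$, so that
$$\phi''=(1-4\varepsilon)e^U\big(h''+2U'h'+(\nu+U'^2)h\big).$$
By (9)–(11), uniformly in $x$ and $t$, we have $|\phi|=o(1)$ and
$$|\phi''|\le(1-4\varepsilon)e^\varepsilon\,\omega|Y'''(\omega x)|+o(1)\,\nu\le(1-\varepsilon+o(1))\,\nu .$$

With $Z=\int e^{-U}$, define
$$p=e^{-U}(1+\phi)/Z,\qquad q=e^{-U}(1-\phi)/Z .$$
By Step 2, these are probability densities with equal moments up to order $d$. Both are log-concave for large $D$, because
$$\big(-U+\log(1\pm\phi)\big)''\le-\nu+\frac{|\phi''|}{1-|\phi|}\le0 .$$

**Step 4: Selection rates.** Let $r(t)=Z^{-1}\int_0^\infty e^{-U}$. The two selection rates are $r(t)\pm(1-4\varepsilon)H(0)/Z$. By (11),
$$|\operatorname{logit}r(t)-\operatorname{logit}t|\le\varepsilon,\qquad t(1-t)\le1/Z\le e^\varepsilon t(1-t).$$
The perturbation of $r(t)$ is thus $o(v)$. By the intermediate value theorem, some admissible $t$ gives $r_0=\delta$. For this $t$,
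$$r_0-r_1\ge2(1-4\varepsilon)e^{-2\varepsilon}\,v\,\frac{\pi^2(\beta-\varepsilon-o(1))}{(1+\varepsilon)^2(1+3\varepsilon)^2L^2}.$$
Letting $\varepsilon\to0$ completes the proof. ∎

### 4.4 The Required Degree

**Corollary 4.6.**

*(a) As $\varepsilon\to0$, uniformly in $0<\delta\le\frac12$, the least degree that guarantees statistical rate at least $1-\varepsilon$ at $r_0=\delta$ is*
$$\frac1{\delta(1-\delta)}\exp\Big((1+o(1))\sqrt{C_*(1-\delta)/\varepsilon}\Big).$$

*(b) The supremum of the Kolmogorov distance between two log-concave laws with equal moments up to order $d$ is $(\pi^2\mathcal B/8+o(1))/\log^2d$.*

*Proof.* (a) By Theorems 4.4 and 4.5, the worst statistical rate is $1-(C_*+o(1))(1-\delta)/L^2$. It is nondecreasing in $d$, so we may solve for $d$.

(b) The lower bound is Theorem 4.5 with $\delta=\frac12$. At thresholds with $v\ge\log^{-3}d$, apply Theorem 4.4 with $v\le\frac14$ and $L\sim\log d$. At the remaining thresholds, monotonicity of the distribution functions gives a gap of $O(\log^{-3}d)$. ∎

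## 5 Approximate Fooling and a Better Adversary

Training leaves the adversary with a small advantage rather than none. We now allow for this, and compare the input $S$ with the bounded input $\sigma(S)$.

**Theorem 5.1 (Raw score versus sigmoid).** *Fix $\varrho\in(0,\frac12)$. Suppose that $p,q$ are log-concave with standard deviations in $[\varrho,1/\varrho]$, that $\theta=0$, and that $r_0,r_1,\alpha_0,\alpha_1\in[\varrho,1-\varrho]$. Then, for all $d\ge2$,*
$$|r_0-r_1|\le C_\varrho\Big(\frac1{\log^2d}+\sqrt{\mathrm{Adv}_d(S)}\Big),\qquad |r_0-r_1|\le C_\varrho\Big(\frac1{d^2}+\sqrt{\mathrm{Adv}_d(\sigma(S))}\Big).$$

The two adversaries have the same number of parameters. For a gap of $\varepsilon$, the second needs degree $O(\varepsilon^{-1/2})$, while Theorem 4.5 forces the first to use degree $\exp(\Omega(\varepsilon^{-1/2}))$.

*Proof.* Put $h=p-q$, $H(x)=\int_x^\infty h$ and $m=\alpha_0p+\alpha_1q$. By (F1) and the bounds on $r_j$, the means are bounded and $p,q\le Ce^{-c|x|}$. Since $\|p\|_\infty\le\lambda_p$, both $p(0)$ and $\lambda_p$ lie in $[c,C]$. The same holds for $q$.

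By Lemma 4.1, $\log p$ and $\log q$ are bounded on a fixed neighbourhood of $0$. On a smaller one, $H,H',H''$ and the mass of $H'''$ are therefore bounded. Apply (1) to a smooth cutoff of $H$. Since $|H|\le1$ and $k$ is a Schwartz function,
$$|H(0)-(k_\omega*H)(0)|\le C\omega^{-2}\qquad(\omega\ge1).\tag{12}$$

*Raw score.* Let $T$ be the orthogonal projection in $L^2(m)$ of the bounded function $h/m$ onto polynomials of degree at most $d$. Then $\|T\|_{L^2(m)}^2=\int Th$. Lemma 3.1 gives
$$\|Tm\|_1\le\|T\|_{L^2(m)}\le C\sqrt{\mathrm{Adv}_d(S)} .$$

The function $h_1=h-Tm$ has vanishing moments up to order $d$, and $\|h_1/m\|_{L^2(m)}\le C$. By Cauchy–Schwarz, $|\mathcal Lh_1|\le C$ on a strip $|\operatorname{Re}s|\le c$. So (2) shows that $H_1(x)=\int_x^\infty h_1$ satisfies $|\hat H_1(\xi)|\le C\exp(-de^{-C|\xi|})$.

Take $\omega=c\log d$ with $c$ small. Then $|k_\omega*H_1|\le C\omega e^{-\sqrt d}$. Since $\|H-H_1\|_\infty\le\|Tm\|_1$, the first bound follows from (12). It is trivial when $\omega<1$.

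*Sigmoid.* Substitute $\sigma(x)=(1+\cos u)/2$ for $u\in(0,\pi)$. Extend $\tilde H(u)=H(x(u))$ to an odd $2\pi$-periodic function. The substitution is smooth near $u=\pi/2$, which corresponds to $x=0$. So (12) holds for $\tilde H$ at $\pi/2$, and we take $\omega=d$.

Periodizing $k_d$ gives
$$(k_d*\tilde H)(\pi/2)=\int_0^\pi\mathcal K\tilde H,$$
where $\mathcal K$ is a sine polynomial of degree less than $d$ with $\int_0^\pi|\mathcal K|\le\|k\|_1$. The primitive $\int_0^u\mathcal K$ is a cosine polynomial. It therefore equals $T(\sigma(x))$ for a polynomial $T$ of degree less than $d$, with $|T|\le\|k\|_1$ on $[0,1]$.

Integrating by parts and using Lemma 3.1,
$$\Big|\int_0^\pi\mathcal K\tilde H\Big|=\Big|\int T(\sigma(x))\,h(x)\,dx\Big|\le C\sqrt{\mathrm{Adv}_d(\sigma(S))}.\qquad∎$$

## 6 Limitations and Future Work

Our results concern population distributions and an adversary that plays its best response. They do not address sampling error or the convergence of training, and we report no experiments. Log-concavity excludes categorical features such as those of the Adult dataset.

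The sharp constant is asymptotic, and we have not determined $\Delta(d,\delta)$ for small degrees. We also have not shown that the rate $d^{-2}$ in Theorem 5.1 is optimal. A natural next step is false discovery parity, where the adversary also sees the label and the metric is a ratio of conditional probabilities.
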